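# A SHORT PROOF OF CONSISTENCY AND OF A CORRECTED BAHADUR REPRESENTATION FOR SPATIAL QUANTILES ON THE HYPERSPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main asymptotic theorem of Konen and Paindaveine (*Ann. Statist.* **51** (2023) 2221–2245) states strong consistency and a Bahadur representation for sample spatial quantiles on $\mathcal S^{d-1}$, $d\ge3$, when the Fréchet median $m$ is estimated. We give a short, self-contained treatment of both parts. Consistency is proved under the original assumptions: $m$ is unique, neither $m$ nor $-m$ is an atom, and no great circle through $m$ carries all the mass. The representation is false as printed, and we prove a corrected one. The original invertibility assumption is kept, while the bounded density assumption is weakened to nonatomicity and three inverse moment conditions. The remainder is $o_{\rm P}(1)$ whenever the sample quantile is root-$n$ consistent. The proof clears the denominator of the stereographic projection, after which one application of a linearization lemma handles the median and a second handles the quantile. The lemma needs only the strong law of large numbers.

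*MSC2020 subject classifications.* Primary 62R30; secondary 62G20.

*Key words and phrases.* Bahadur representation, directional statistics, Fréchet median, spatial quantiles, spatial signs.

## 1. Introduction

The spatial quantiles of Chaudhuri (1996) minimize a convex function on $\mathbb R^d$, and their large-sample theory is well understood; see also Koltchinskii (1997) and Romon (2022). Konen and Paindaveine (2023), hereafter KP, carried them over to the unit sphere by projecting the distribution stereographically from the antipode of its Fréchet median. Their main asymptotic result, Theorem 6.2, is the subject of this paper. Its part (i) states strong consistency and its part (ii) a Bahadur representation.

The theorem does not follow directly from the Euclidean theory, because the pole of the projection is estimated. The projected observations are dependent and lie in a random hyperplane. Moreover, near the antipode, the derivative of the projection with respect to the pole grows like the inverse squared distance, which is not integrable on $\mathcal S^2$.

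Our proof rests on one observation. The estimating equation involves the projected data only through spatial signs, and a sign is unchanged when its argument is multiplied by a positive number. We may therefore clear the denominator of the projection. What remains is the sign of a *polynomial* in the pole and the projected quantile, whose reciprocal norm is bounded by a sum of two inverse distances. The Fréchet median solves the same equation with the projected quantile and the order set to zero. A single linearization thus serves for both estimators. It requires no empirical process theory, no preliminary rate of convergence, no truncation near the antipode and no identification of tangent spaces. We use no result of KP and no Euclidean Bahadur representation.

The argument also shows that the formula in part (ii) must be corrected: one term has the wrong sign, and the effect of the pole and of the direction on the estimating equation is missing. We prove part (i) as stated, disprove the printed formula, and prove the corrected one under weaker assumptions than those of KP. We know of no treatment of the theorem other than the supplement to KP. We were unable to consult that supplement, so we make no line-by-line comparison with it.

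Several ingredients are classical. Uniqueness through strict convexity follows Milasevic and Ducharme (1987), and consistency through convexity follows Haberman (1989) and Niemiro (1992). The compactness argument for the Fréchet median is standard; see Bhattacharya and Patrangenaru (2003) and Yang (2011). Pointwise expansions of the spatial sign, of the type (A.1) below, appear in Bai et al. (1990) and Möttönen, Nordhausen and Oja (2010). The closest work in method is that of Dürre, Vogel and Tyler (2014) and Dürre and Vogel (2016), who control estimated parameters inside spatial signs through inverse moments and laws of large numbers. For quantiles on Hadamard manifolds, Shin and Oh (2023) instead rely on the theory of Huber (1967). What we add is the reduction of the spherical problem to the elementary setting, and the corrected formula.

Section 2 recalls the quantiles. Section 3 gives the estimating equations and their linearization. Section 4 states the main theorem and compares it with the printed version, and Section 5 concludes. Proofs are in the Appendix, where Sections A.1–A.3 contain the whole proof of the main theorem.

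We use the following notation. For $a\in\mathcal S^{d-1}$, let $T_a=\{z\in\mathbb R^d:a'z=0\}$. The geodesic distance is $d(a,x)=\arccos(a'x)$. The spatial sign and its Jacobian matrix are
$$
s(w)=\frac{w}{\|w\|},\qquad H(w)=\frac{I_d-s(w)s(w)'}{\|w\|}\qquad(w\neq0),
$$
and $s(0)=0$. Matrices carry the operator norm, so that $\|H(w)\|\le1/\|w\|$. The random vectors $X,X_1,X_2,\dots$ are independent with distribution $P$, and $P_n$ is the empirical measure of $X_1,\dots,X_n$. Estimators are assumed measurable, and $o_{\rm P}(R_n)$ means $R_n\,o_{\rm P}(1)$.

## 2. Spherical spatial quantiles

A *Fréchet median* of a probability measure $Q$ on $\mathcal S^{d-1}$ is a minimizer of $a\mapsto\int d(a,x)\,dQ(x)$ over the sphere. The stereographic projection from $-a$ is the bijection from $\mathcal S^{d-1}\setminus\{-a\}$ to $T_a$ given by
$$
\pi_a(x)=\frac{x-(a'x)a}{1+a'x}=\frac{2(x+a)}{\|x+a\|^2}-a. \tag{2.1}
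$$
Its inverse is $z\mapsto\sigma(a,z)$, where
$$
\sigma(a,z)=\frac{2(z+a)}{1+\|z\|^2}-a \tag{2.2}
$$
is smooth on all of $\mathbb R^d\times\mathbb R^d$.

**Definition 2.1.** Let $a$ be a Fréchet median of $Q$, let $\alpha\in(0,1)$, and let $v$ be a unit vector in $T_a$. For $z\in\mathbb R^d$, put
$$
O_{Q,a,v}(z)=\int_{\{x\ne-a\}}\big\{\|\pi_a(x)-z\|-\|\pi_a(x)\|\big\}\,dQ(x)-\alpha v'z .
$$
If $\alpha<1-Q[\{-a\}]$, an *$a$-spatial quantile of $Q$ of order $\alpha$ in direction $v$* is a point $\sigma(a,z)$, where $z$ minimizes $O_{Q,a,v}$ over $T_a$. Otherwise, the quantile is $-a$.

This is Definition 2.2 of KP, with the objective function multiplied by $1-Q[\{-a\}]$. Note that $O_{Q,a,v}$ is convex and 2-Lipschitz. The hypotheses on $P$ in their Theorem 6.2(i) are the following.

**Assumption A.** We have $d\ge3$, and $P$ has a unique Fréchet median $m$. Moreover, $P[\{-m,m\}]=0$, and every great circle through $m$ has probability less than one.

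**Proposition 2.1.** *Let Assumption A hold. Then $\pi_m(X)$ is not concentrated on a line. For any $\alpha\in(0,1)$ and any unit vector $u\in T_m$, the function $O_{P,m,u}$ is strictly convex and has a unique minimizer $q$ over $\mathbb R^d$, which lies in $T_m\setminus\{0\}$.*

We write $\mu=\sigma(m,q)$ for the resulting unique quantile, which is $\mu^m_{\alpha,u}$ in the notation of KP. We also put $\Pi=I_d-mm'$.

## 3. Gradient conditions and their linearization

For $x\in\mathcal S^{d-1}$ and *arbitrary* $a,z\in\mathbb R^d$, define
$$
N(x;a,z)=x-(a'x)a-(1+a'x)z,\qquad F_Q(a,z)=\int s\big(N(x;a,z)\big)\,dQ(x),
$$
and write $F_n=F_{P_n}$. If $a$ is a unit vector, then $N(-a;a,z)=0$ and
$$
N(x;a,z)=(1+a'x)\{\pi_a(x)-z\}\qquad(x\ne-a). \tag{3.1}
$$
Hence $N(x;a,z)$ and $\pi_a(x)-z$ have the same spatial sign. The gradient conditions for the median and for the quantiles (compare Theorem 4.2 of KP) can both be written in terms of $F_Q$.

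**Proposition 3.1.** *Let $Q,a,\alpha,v$ be as in Definition 2.1.*

(i) *We have $\|F_Q(a,0)\|\le Q[\{-a,a\}]$.*

(ii) *If $\alpha<1-Q[\{-a\}]$, then $O_{Q,a,v}$ has a minimizer over $T_a$. Any such minimizer $z$ is also a minimizer over $\mathbb R^d$, and $\|F_Q(a,z)+\alpha v\|\le Q[\{\sigma(a,z)\}]$.*

Since $N$ is a polynomial, the only obstacle to linearizing $F_n$ is that $N$ may be small. Let $\nu\in\mathcal S^{d-1}\setminus\{-m\}$ and $z=\pi_m(\nu)$. Combining (2.1), (3.1), the relation $1+m'x=\|x+m\|^2/2$ and the inversion identity
$$
\bigg\|\frac{v}{\|v\|^2}-\frac{w}{\|w\|^2}\bigg\|=\frac{\|v-w\|}{\|v\|\,\|w\|},
$$
we obtain, for $x\notin\{-m,\nu\}$,
$$
\frac1{\|N(x;m,z)\|}=\frac{\|\nu+m\|}{\|x+m\|\,\|x-\nu\|}\le\frac1{\|x+m\|}+\frac1{\|x-\nu\|}. \tag{3.2}
$$
The last step is the triangle inequality. This bound leads to the key result.

**Proposition 3.2.** *Let $m,\nu\in\mathcal S^{d-1}$ with $\nu\ne-m$, and put $z=\pi_m(\nu)$. Assume that $\|X+m\|^{-1}$ and $\|X-\nu\|^{-1}$ are integrable. Then the matrices*
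$$
\Gamma_z={\rm E}\big[H(N(X;m,z))\{(m'X)I_d+(m+z)X'\}\big],\qquad V_z={\rm E}\big[H(\pi_m(X)-z)\big]
$$
*are finite. With probability one, every sequence $(h_n,k_n)\to(0,0)$ in $\mathbb R^d\times\mathbb R^d$ satisfies*
$$
F_n(m+h_n,z+k_n)=F_n(m,z)-\Gamma_zh_n-V_zk_n+o(\|h_n\|+\|k_n\|).
$$

The exceptional null set does not depend on the sequence. The increments may therefore depend on the data in any way.

## 4. Asymptotics

For the Bahadur representation, we add the following assumption.

**Assumption B.** The measure $P$ has no atoms, ${\rm E}[\|X-\nu\|^{-1}]<\infty$ for $\nu\in\{m,-m,\mu\}$, and $K={\rm E}[(m'X)H(\Pi X)]$ is invertible.

The matrix $K$ is finite by (3.2) with $\nu=m$, and it is the matrix that KP assume to be invertible. Their other assumption, a bounded density, implies the rest of Assumption B because the sphere has dimension at least two. Put
$$
V=V_q,\qquad \Gamma=\Gamma_q,\qquad J=(1+m'\mu)\{I_d-(m+\mu)q'\}.
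$$
Here $V$ is the same matrix as in KP, and $J$ is the Jacobian matrix at $q$ of the inverse projection $\sigma(m,\cdot)$.

**Theorem 4.1.** *Let Assumption A hold, and fix $\alpha\in(0,1)$ and a unit vector $u\in T_m$. Let $\hat m_n$ be any Fréchet median of $P_n$. Let $u_n\in T_{\hat m_n}$ be any random unit vectors converging almost surely to $u$. Let $\hat\mu_n$ be any $\hat m_n$-spatial quantile of $P_n$ of order $\alpha$ in direction $u_n$.*

(i) *Almost surely, $\hat m_n\to m$ and $\hat\mu_n\to\mu$.*

(ii) *If Assumption B also holds, then $V$ is invertible,*
$$
\sqrt n(\hat m_n-m)=K^{-1}\frac1{\sqrt n}\sum_{i=1}^ns(\Pi X_i)+o_{\rm P}(1), \tag{4.1}
$$
*and*
$$
\begin{aligned}
\sqrt n(\hat\mu_n-\mu)={}&(m'\mu)\sqrt n(\hat m_n-m)+JV^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{s(\pi_m(X_i)-q)+\alpha u\}\\
&+JV^{-1}\sqrt n\,\{\alpha(u_n-u)-\Gamma(\hat m_n-m)\}+o_{\rm P}\big(1+\sqrt n\|u_n-u\|\big).
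\end{aligned}\tag{4.2}
$$
*Moreover, $\sqrt n(\hat\mu_n-\mu)=O_{\rm P}(1)$ if and only if $\sqrt n(u_n-u)=O_{\rm P}(1)$. In that case the remainder in (4.2) is $o_{\rm P}(1)$.*

Part (i) and (4.1) give Theorems 6.1 and 6.2(i) of KP. In place of (4.2), their Theorem 6.2(ii) asserts that
$$
\sqrt n(\hat\mu_n-\mu)=(m'\mu)\sqrt n(\hat m_n-m)-JV^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{s(\pi_m(X_i)-q)+\alpha u\}+o_{\rm P}(1). \tag{4.3}
$$
The right-hand side of (4.3) is $O_{\rm P}(1)$. By the last assertion of the theorem, no formula of this kind can hold unless $\sqrt n(u_n-u)=O_{\rm P}(1)$, and then our remainder is $o_{\rm P}(1)$. Nothing is lost, therefore, through the form of the remainder in (4.2).

Restricting $(u_n)$ does not repair (4.3), because its right-hand side is in general not tangent to the sphere at $\mu$.

**Proposition 4.1.** *In the setting of Theorem 4.1, assume that $P$ has a bounded density, that $K$ is invertible and that $m'\mu\ne0$. Then (4.3) fails for every admissible sequence $(u_n)$, whichever sign is given to its second term. For every $d\ge3$, there exist $P$, $\alpha$ and $u$ that meet these assumptions.*

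KP suggest letting $u_n$ point from $\hat m_n$ towards a fixed location $\tau$. For this choice, (4.2) gives the limiting distribution explicitly.

**Corollary 4.1.** *Fix $\tau\in\mathcal S^{d-1}\setminus\{-m,m\}$, let $u=s(\Pi\tau)$, and let $u_n=s(N(\tau;\hat m_n,0))$ whenever $\hat m_n\neq\pm\tau$. Under Assumptions A and B, $\sqrt n(\hat\mu_n-\mu)$ is asymptotically normal with mean zero and covariance matrix ${\rm E}[\psi(X)\psi(X)']$, where*
$$
\psi(x)=\{(m'\mu)I_d-JV^{-1}(\Gamma+\alpha D)\}K^{-1}s(\Pi x)+JV^{-1}\{s(\pi_m(x)-q)+\alpha u\}
$$
*and $D=H(\Pi\tau)\{(m'\tau)I_d+m\tau'\}$.*

## 5. Final comments

The estimated pole acts twice on the sample quantile. It enters the inverse projection, which produces the first term of (4.2). It also moves every projected observation, which produces the term in $\Gamma$. Clearing the denominator allows this second effect to be computed by differentiating a polynomial.

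The argument is specific to $d\ge3$, since on the circle an inverse distance is not integrable against a density bounded away from zero. Theorem 4.1 concerns a fixed pair $(\alpha,u)$ and is of first order. We claim neither uniformity in $(\alpha,u)$ nor a rate for the remainder.

## APPENDIX: PROOFS

Besides dominated convergence, the strong law of large numbers and the central limit theorem, we use one standard fact (Billingsley (1999), Section 2). If probability measures $Q_n$ on a metric space converge weakly to $Q$, and if $f$ is bounded, Borel and continuous at $Q$-almost every point, then $\int f\,dQ_n\to\int f\,dQ$.

### A.1. Gradient conditions and uniqueness

**Proof of Proposition 3.1.** (i) Let $e\in T_a$ be a unit vector. The map $t\mapsto d(a\cos t+e\sin t,x)$ is 1-Lipschitz. For $x\ne\pm a$, its derivative at zero is
$$
-\frac{e'x}{\sqrt{1-(a'x)^2}}=-e's(N(x;a,0)).
$$
For $x=\pm a$, we have $N(x;a,0)=0$. Minimality of $a$ and dominated convergence thus give $0\le-e'F_Q(a,0)+Q[\{-a,a\}]$. Since $F_Q(a,0)\in T_a$, the claim follows.

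(ii) The integrand in $O_{Q,a,v}(z)$, divided by $\|z\|$, lies in $[-1,1]$ and tends to one as $\|z\|\to\infty$. Since $\alpha<1-Q[\{-a\}]$, it follows that $O_{Q,a,v}(z)\to\infty$, so a minimizer $z$ over $T_a$ exists. Orthogonal projection onto $T_a$ does not increase $O_{Q,a,v}$, so $z$ is a minimizer over $\mathbb R^d$. By (3.1) and dominated convergence, the one-sided derivative at $z$ along a unit vector $e\in\mathbb R^d$ equals
$$
-e'\{F_Q(a,z)+\alpha v\}+Q[\{\sigma(a,z)\}].
$$
It is nonnegative for every $e$, which gives the bound. □

**Proof of Proposition 2.1.** Let $Y=\pi_m(X)$. Proposition 3.1(i) gives ${\rm E}[s(Y)]=F_P(m,0)=0$. Suppose that $Y$ is concentrated on a line, and let $b$ be the point of that line closest to the origin. If $b\ne0$, then $b'Y=\|b\|^2>0$ almost surely, contradicting ${\rm E}[s(Y)]=0$. If $b=0$, then $X=\sigma(m,Y)$ is concentrated on a great circle through $m$, which is excluded.

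The function $z\mapsto\|y-z\|$ is strictly convex along any line that misses $y$. Hence $O_{P,m,u}$ is strictly convex, and the minimizer $q\in T_m$ from Proposition 3.1(ii) is unique. If $q=0$, that proposition would give $\alpha\le P[\{m\}]=0$. □

### A.2. Linearization

**Proof of Proposition 3.2.** Below, $C$ denotes constants that depend only on $d$ and $z$. For $w\ne0$ and $e\in\mathbb R^d$,
$$
\|s(w+e)-s(w)-H(w)e\|\le C\min(t,t^2),\qquad t=\|e\|/\|w\|. \tag{A.1}
$$
Indeed, by homogeneity we may take $\|w\|=1$. For $t\le1/2$ this is Taylor's formula, and for $t>1/2$ the left-hand side is at most $2+t\le10\min(t,t^2)$.

Let $w=N(x;m,z)$ and $L(x)=1/\|w\|$. By (3.2), $L$ is $P$-integrable. So are the matrices
$$
\Gamma(x)=H(w)\{(m'x)I_d+(m+z)x'\},\qquad V(x)=(1+m'x)H(w)=H(\pi_m(x)-z),
$$
whose means are $\Gamma_z$ and $V_z$. Let $\delta=\|h\|+\|k\|\le1$. The increment $e=N(x;m+h,z+k)-w$ equals
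$$
e=-\{(m'x)I_d+(m+z)x'\}h-(1+m'x)k-(h'x)(h+k). \tag{A.2}
$$
Thus $\|e\|\le C\delta$, and the last term has norm at most $\delta^2$. By (A.1),
$$
\|s(w+e)-s(w)+\Gamma(x)h+V(x)k\|\le C\delta\,r_\delta(x),\qquad r_\delta=L\min(1,\delta L)+\delta L. \tag{A.3}
$$
As $\delta\downarrow0$, the functions $r_\delta\le2L$ decrease to zero $P$-almost everywhere, so $\int r_\delta\,dP\to0$.

With probability one, the strong law holds simultaneously for $\Gamma(\cdot)$, $V(\cdot)$ and all $r_{1/j}$, $j\ge1$. On this event, any sequence $\delta_n\to0$ satisfies $\limsup_n\int r_{\delta_n}\,dP_n\le\int r_{1/j}\,dP$ for every $j$. Hence $\int r_{\delta_n}\,dP_n\to0$. Integrating (A.3) with respect to $P_n$, at $(h,k)=(h_n,k_n)$, gives the result. □

### A.3. The main theorem

**Proof of Theorem 4.1(i).** The strong law, applied to a countable dense set of continuous functions, shows that $P_n\to P$ weakly almost surely. Fix an outcome for which this holds and $u_n\to u$. If $a_n\to a$ on the sphere, then the product of $P_n$ and the point mass at $a_n$ converges weakly to the product of $P$ and the point mass at $a$. Therefore
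$$
\int f(x,a_n)\,dP_n(x)\to\int f(x,a)\,dP(x) \tag{A.4}
$$
for every bounded Borel $f$ that is continuous at $(x,a)$ for $P$-almost every $x$. The same holds along subsequences.

We have $\int d(\hat m_n,x)\,dP_n\le\int d(m,x)\,dP_n$. By (A.4), every limit point of $(\hat m_n)$ is then a Fréchet median of $P$. Compactness and uniqueness give $\hat m_n\to m$.

Since $P[\{-m\}]=0$, we may apply (A.4), with $a_n=\hat m_n$, to the indicator of $\{x=-a\}$. This gives $P_n[\{-\hat m_n\}]\to0$. For large $n$, Proposition 3.1(ii) therefore shows that $\hat\mu_n=\sigma(\hat m_n,\hat q_n)$, where $\hat q_n\in T_{\hat m_n}$ minimizes $O_n=O_{P_n,\hat m_n,u_n}$ over $\mathbb R^d$.

Next apply (A.4) to the integrand of Definition 2.1, which is bounded by $\|z\|$ and is set to zero at $x=-a$. This gives $O_n\to O=O_{P,m,u}$ pointwise. The convergence is uniform on compact sets, because all these functions are 2-Lipschitz.

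Fix $\varepsilon>0$. By Proposition 2.1, $\min_{\|z-q\|=\varepsilon}O(z)>O(q)$. The same inequality holds for $O_n$ when $n$ is large, and convexity then forces $\|\hat q_n-q\|<\varepsilon$. Thus $\hat q_n\to q$, and $\hat\mu_n\to\sigma(m,q)=\mu$. □

**Proof of Theorem 4.1(ii).** The matrix $H(w)$ is positive semidefinite with kernel $\mathbb Rw$. If $e'Ve=0$ for some $e\ne0$, then $\pi_m(X)\in q+\mathbb Re$ almost surely, contrary to Proposition 2.1. So $V$ is invertible.

Put $h_n=\hat m_n-m$ and $k_n=\hat q_n-q$, with $k_n=0$ for the finitely many $n$ at which $\hat q_n$ is undefined. Both tend to zero almost surely. Put also
$$
Z_n^0=F_n(m,0),\qquad Z_n=F_n(m,q)+\alpha u .
$$
These are averages of bounded i.i.d. vectors, which are centered by Proposition 3.1 applied to the nonatomic measure $P$. Hence both are $O_{\rm P}(n^{-1/2})$.

Almost surely, the observations are distinct. Proposition 3.1 applied to $P_n$ then gives $F_n(\hat m_n,0)=O(1/n)$ and $F_n(\hat m_n,\hat q_n)=-\alpha u_n+O(1/n)$. By Proposition 3.2 with $\nu=m$ and with $\nu=\mu$, almost surely,
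$$
\Gamma_0h_n=Z_n^0+o(\|h_n\|)+O(1/n), \tag{A.5}
$$
$$
\Gamma h_n+Vk_n=Z_n+\alpha(u_n-u)+o(\|h_n\|+\|k_n\|)+O(1/n). \tag{A.6}
$$

It remains to solve this triangular system. Since $\Pi$ commutes with $H(\Pi X)$ and $\Pi m=0$, we have $\Pi\Gamma_0=K\Pi$. Since $\hat m_n$ is a unit vector, $\Pi h_n=h_n+\frac12\|h_n\|^2m$. Multiplying (A.5) by $\Pi$ thus yields
$$
Kh_n=Z_n^0+o(\|h_n\|)+O(1/n).
$$
As $K$ is invertible, the term $o(\|h_n\|)$ can be absorbed into the left-hand side. This gives first $h_n=O_{\rm P}(n^{-1/2})$, and then (4.1).

Let $\rho_n=n^{-1/2}+\|u_n-u\|$. In the same way, (A.6) gives first $k_n=O_{\rm P}(\rho_n)$, and then
$$
k_n=V^{-1}\{Z_n+\alpha(u_n-u)-\Gamma h_n\}+o_{\rm P}(\rho_n).
$$
By (2.2), $1+m'\mu=2/(1+\|q\|^2)$, and the partial derivatives of $\sigma$ at $(m,q)$ are $(m'\mu)I_d$ and $J$. Therefore
$$
\hat\mu_n-\mu=(m'\mu)h_n+Jk_n+o_{\rm P}(\rho_n),
$$
which proves (4.2).

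If $u_n-u=O_{\rm P}(n^{-1/2})$, then (4.2) shows that $\hat\mu_n-\mu=O_{\rm P}(n^{-1/2})$. Conversely, the latter bound implies $k_n=O_{\rm P}(n^{-1/2})$, because $(a,x)\mapsto\pi_a(x)$ is smooth near $(m,\mu)$. Then (A.6) gives $u_n-u=O_{\rm P}(n^{-1/2})$. □

### A.4. The two complements

**Proof of Proposition 4.1.** The sum in (4.3) lies in $T_m$. The matrix $V$ commutes with $\Pi$, so $V^{-1}$ preserves $T_m$. The matrix $J$ maps $T_m$ into $T_\mu$, because $\sigma(m,\cdot)$ maps $T_m$ into the sphere. Multiplying (4.3) by $\mu'$ and using (4.1), we would obtain, for either sign,
$$
\sqrt n(\mu'\hat\mu_n-1)=\frac{m'\mu}{\sqrt n}\sum_{i=1}^nb's(\Pi X_i)+o_{\rm P}(1),\qquad b=K^{-1}\Pi\mu .
$$
Here we used that $K$ is symmetric and commutes with $\Pi$. Since $q\neq0$, the vector $b\in T_m$ is nonzero. As $P$ has a density and $m'\mu\ne0$, the right-hand side converges in law to a nondegenerate centered normal variable. The left-hand side is never positive, which is a contradiction.

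For an example, fix $m$, let $\lambda$ be the uniform distribution on the sphere, and take $dP=(1+m'x)\,d\lambda$. By symmetry and the monotonicity of $\arccos$, we have $\int d(a,x)\,x\,d\lambda(x)=-ca$ for a constant $c>0$. Hence $\int d(a,x)\,dP(x)=\pi/2-c\,m'a$, and $m$ is the unique Fréchet median. Rotational symmetry gives
$$
K=\bigg(\int\frac{(m'x)^2}{\|\Pi x\|}\,d\lambda(x)\bigg)\bigg(I_d-\frac{\Pi}{d-1}\bigg),
$$
which is invertible for $d\ge3$.

Finally, fix a unit vector $u\in T_m$. The strictly convex function $z\mapsto O_{P,m,u}(z)+\alpha u'z$ does not depend on $\alpha$. It vanishes at the origin, where its gradient is $-F_P(m,0)=0$. Its minimum $c_0$ over $\{\|z\|=1\}$ is therefore positive. For $0<\alpha<c_0$, we get $O_{P,m,u}>0=O_{P,m,u}(0)$ on that set. Convexity gives $\|q\|<1$, that is, $m'\mu>0$. □

**Proof of Corollary 4.1.** By (A.2) with $x=\tau$ and $z=k=0$, we have $u_n-u=-Dh_n+o(\|h_n\|)$ almost surely. Substituting this and (4.1) into (4.2) gives
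$$
\sqrt n(\hat\mu_n-\mu)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)+o_{\rm P}(1).
$$
Since $\psi(X)$ is bounded and centered, the central limit theorem applies. □

## REFERENCES

Bai, Z. D., Chen, X. R., Miao, B. Q. and Rao, C. R. (1990). Asymptotic theory of least distances estimate in multivariate linear models. *Statistics* **21** 503–519.

Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds. I. *Ann. Statist.* **31** 1–29.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* **91** 862–872.

Dürre, A. and Vogel, D. (2016). Asymptotics of the two-stage spatial sign correlation. *J. Multivariate Anal.* **144** 54–67. arXiv:1506.02578.

Dürre, A., Vogel, D. and Tyler, D. E. (2014). The spatial sign covariance matrix with unknown location. *J. Multivariate Anal.* **130** 107–117. arXiv:1307.5706.

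Haberman, S. J. (1989). Concavity and estimation. *Ann. Statist.* **17** 1631–1661.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. In *Proc. Fifth Berkeley Sympos. Math. Statist. Probab.* **1** 221–233.

Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* **25** 435–477.

Konen, D. and Paindaveine, D. (2023). Spatial quantiles on the hypersphere. *Ann. Statist.* **51** 2221–2245.

Milasevic, P. and Ducharme, G. R. (1987). Uniqueness of the spatial median. *Ann. Statist.* **15** 1332–1333.

Möttönen, J., Nordhausen, K. and Oja, H. (2010). Asymptotic theory of the spatial median. *Inst. Math. Stat. Collect.* **7** 182–193.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

Romon, G. (2022). Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces. Preprint.

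Shin, H.-Y. and Oh, H.-S. (2023). Quantiles on global non-positive curvature spaces. arXiv:2312.10870.

Yang, L. (2011). Some properties of Fréchet medians in Riemannian manifolds. arXiv:1110.3899.
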